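\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{Greedy Splits, Class Weighting, and a Sharp Approximation Ratio for Binary Classification Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the tree grown by greedy impurity splitting with the best tree of the same size. For every dimension, every smooth positive feature density, almost every smooth posterior probability, and every impurity function, we show that the excess impurity of the greedy tree with $N$ leaves is asymptotically at most $343/243$ times that of the best partition into $N$ boxes. We determine the sharp constant in each dimension and show that it persists for trees grown from a sample. We then find, up to universal constants, how asymmetric impurity functions and class weights distribute the error of the whole tree among misclassification costs. We also show that one greedy tree, grown without knowledge of the costs, can be pruned to a tree of optimal order for almost every cost.
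\end{abstract}

\maketitle

\section{Introduction}

Classification trees are almost always grown greedily. One fixes an impurity function, such as the entropy or the Gini impurity, and gives each node the split that lowers the total impurity the most \cite{BFOS84}. Optimal trees are NP-hard to construct \cite{HR76}, so this procedure is accepted as a heuristic. Two questions about it are nearly as old as the method:
\begin{itemize}
\item The price of greed: how much worse is the greedy tree than the best tree with the same number of leaves?
\item The choice of criterion: when classes are imbalanced or errors have unequal costs, one may reweight the classes or skew the impurity function. What does this do to the finished tree?
\end{itemize}

The first question has been studied extensively by experiment \cite{MS95,LVWVD24}. The theoretical guarantees rest on structural assumptions, such as a weak learning hypothesis \cite{KM99}, monotonicity \cite{BLT20}, additivity \cite{KT24}, or \emph{sufficient impurity decrease} (SID), which asks that a single split remove a fixed fraction of the excess impurity of every box \cite{CVFL22,MW23}. The rates in \cite{CVFL22,MW23} have exponents that depend on this fraction. Recently Xu, Cai, and Tan \cite{XCT26} obtained rates that are minimax up to logarithms, under SID and further structural conditions. In approximation theory, Cohen and Mirebeau \cite{CM09}, \cite[Section 9.4]{Mi10} proved optimality up to a constant for a modified algorithm on planar rectangles, which cuts only at midpoints and overrides the greedy choice when it makes too little progress.

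For the second question, Zimmermann \cite{Zi19} gave a complete answer at the level of one split. He showed that $f$ favors a pure Class 1 child more than $g$ does exactly when $f''/g''$ is increasing, and that class weighting amounts to a transformation of the impurity function. Drummond and Holte \cite{DH00} and Elkan \cite{El01} argued that costs matter little while splitting and should be used afterward. Sakho, Malherbe, and Scornet \cite{SMS26} analyzed weighted trees with one feature.

Here we answer both questions for large trees and smooth distributions, without modifying the splitting rule. We introduce a regularity condition (Definition \ref{def:regular}) and prove that almost every smooth posterior satisfies it (Theorem \ref{thm:generic}). The corresponding statement for SID is false. For every regular distribution on $[0,1]^d$ we then prove (Theorem \ref{thm:main})
$$
\limsup_{N\to\infty}\frac{\text{excess impurity of the greedy tree with $N$ leaves}}{\text{least excess impurity of a partition into $N$ boxes}}\leq C_d,
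$$
where $C_1=343/243$, $C_2=4/3$, and $C_d\to 1.2637\ldots$ as $d\to\infty$. Each $C_d$ is attained by a regular distribution, and none exceeds $C_1$. The bound holds even if the splits are chosen with a different impurity function from the one that ranks the leaves and scores the tree. It also holds for trees grown from data containing many irrelevant features (Theorem \ref{thm:sample}). To our knowledge, even the order $N^{-2/d}$ of the greedy tree's error had not been established for generic smooth posteriors. For the second question, we give a whole-tree counterpart of Zimmermann's comparison (Theorem \ref{thm:profile}, Corollary \ref{cor:crossing}) and prove that cost-sensitive pruning is optimal within a factor $O(d^3)$ (Theorem \ref{thm:prune}).

Section \ref{sec:notation} fixes notation, and Section \ref{sec:linear} works out the example that produces $C_d$. Section \ref{sec:regular} treats regularity and Section \ref{sec:main} proves the main comparison. Section \ref{sec:weighting} concerns weights and costs, and Section \ref{sec:sample} concerns finite samples. Section \ref{sec:remarks} discusses the hypotheses.

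\section{Setting, Conventions, and Notation}\label{sec:notation}

The feature vector $X$ takes values in $Q=[0,1]^d$ and has law $\mu=\rho\,dx$. The label is $Y\in\{0,1\}$, and $\eta(x)=P(Y=1\mid X=x)$ is the \emph{posterior}. We assume throughout that $\rho,\eta\in C^\infty(Q)$, $\rho>0$, and $0<\eta<1$.

A \emph{box} is a product $A=I_1\times\dots\times I_d\subseteq Q$ of intervals of positive lengths $\ell_j=\ell_j(A)$. It has volume $|A|$, longest side $\ell(A)$, and \emph{positive prevalence} $c_A=\mu(A)^{-1}\int_A\eta\,d\mu$. A \emph{split in direction $j$} cuts $I_j$ in two. We ignore the null set of points that lie on the boundary of a node.

Following \cite{Zi19}, a \emph{preimpurity function} is a continuous function $f$ on $[0,1]$ that is $C^3$ with $f''<0$ on $(0,1)$. It need not be symmetric. The letters $f,g,h$ denote such functions. Put $k_f=-f''/2$ and
\begin{equation}\label{eq:bregman}
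D_f(p,c)=f(c)+f'(c)(p-c)-f(p)=(p-c)^2\int_0^1 2(1-t)\,k_f(c+t(p-c))\,dt.
\end{equation}
The \emph{excess impurity} of a box is
$$
E_f(A)=\mu(A)f(c_A)-\int_Af(\eta)\,d\mu=\int_AD_f(\eta,c_A)\,d\mu,
$$
and that of a tree or partition is the sum over its leaves. Let $\OPT_f(N)$ be the infimum of $E_f$ over all partitions of $Q$ into at most $N$ boxes, whether or not they come from trees. The \emph{gain} of a split $s$ of $A$ into $A',A''$ is the reduction in impurity,
\begin{equation}\label{eq:gain}
\Delta_f(A,s)=\mu(A')D_f(c_{A'},c_A)+\mu(A'')D_f(c_{A''},c_A).
\end{equation}
We write $\Delta_f(A)=\max_s\Delta_f(A,s)$.

We drop the subscript when $f(p)=p(1-p)$. In that case $k_f=1$, the excess impurity is the squared $L^2(\mu)$ error of the piecewise constant approximation of $\eta$, and
\begin{equation}\label{eq:gini}
\Delta(A,s)=\frac{\mu(A')\mu(A'')}{\mu(A)}(c_{A'}-c_{A''})^2=\frac{\mu(A)}{\mu(A')\mu(A'')}\Big(\int_{A'}(\eta-c_A)\,d\mu\Big)^2.
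\end{equation}
By (\ref{eq:bregman}), $E_f(A)$ and $\Delta_f(A,s)$ differ from $E(A)$ and $\Delta(A,s)$ by factors lying between the minimum and maximum of $k_f\circ\eta$ on $A$. We use this without further mention.

The \emph{greedy tree} $\cT_N^{f,g}$ is grown as follows. Each leaf $A$ proposes a split $s$ maximizing $\Delta_f(A,s)$, and its \emph{priority} is $\Delta_g(A,s)$. Starting from $Q$, we split a leaf of highest priority until there are $N$ leaves. Ties are broken arbitrarily. For $f=g$ this is the usual best-first algorithm.

The constants in $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ may depend on $d,\rho,\eta$ and the preimpurity functions, but never on a box, a tree, or a sample. We write $a\sim b$ for $a/b\to1$, and $\osc$ for supremum minus infimum.

\section{Greedy Trees for a Linear Posterior}\label{sec:linear}

We first look at an example in which everything can be computed. It will turn out to be the worst case.

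\begin{definition}\label{def:Cd}
For $d\geq1$ let
$$
\sigma_d=\max_{r\in\mathbb Z}\,(d+3r+6)\,4^{-r/(d+2)},\qquad C_d=3\Big(\frac{\sigma_d}{3d+6}\Big)^{1+2/d}.
$$
\end{definition}

As a function of a real $r$, the expression being maximized increases up to
$$
r^*=\frac{d+2}{\ln4}-\frac{d+6}{3}\approx0.388d-0.557
$$
and decreases afterward. So the maximizing integer is $0$ for $d=1,2$, which gives $C_1=343/243$ and $C_2=4/3$. In every dimension the maximizing integer satisfies
\begin{equation}\label{eq:rrange}
\max(0,\,d/6-1)\leq r\leq 2d/3.
\end{equation}
Evaluating at $r^*$ gives
$$
C_d\leq C_\infty\Big(\frac{4}{e\ln4}\Big)^{2/d},\qquad C_\infty=\frac{3\cdot4^{1/3}}{e\ln4}=1.2637\ldots
$$
Hence $C_d<1.35<C_1$ for $d\geq2$. Rounding $r^*$ costs a factor tending to $1$, so $C_d\to C_\infty$.

\begin{proposition}\label{prop:sharp}
Let $\rho=1$, $\eta(x)=\frac14+\frac1{2d}\sum_jx_j$, and $f(p)=p(1-p)$. Then $\limsup_N E_f(\cT_N^{f,f})/\OPT_f(N)\geq C_d$.
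\end{proposition}

\begin{proof}
With $\beta=1/(48d^2)$ we have $E(A)=\beta|A|\sum_j\ell_j^2$, and cutting off a fraction $\alpha$ of $I_j$ has gain $3\beta|A|\alpha(1-\alpha)\ell_j^2$. So the algorithm always halves a longest side, and it completes each level before starting the next. A uniform grid shows that $\OPT_f(N)\leq(1+o(1))\beta dN^{-2/d}$.

Let $r$ attain $\sigma_d$ and let $L=2^{-i}$, $i\geq1$. At some level every node has $r+1$ sides of length $2L$ and the others of length $L$. When a fraction $t-1\in[0,1]$ of these nodes have been split, we have $N=t\,2^{-r-1}L^{-d}$ and $E=\beta L^2(d+3r+6-3t)$. Thus
$$
\frac{E}{\beta dN^{-2/d}}=\frac{d+3r+6-3t}{d}\,\big(t\,2^{-r-1}\big)^{2/d}.
$$
This equals $C_d$ at $t=2(d+3r+6)/(3d+6)$, which lies in $[1,2]$ by (\ref{eq:rrange}). The attainable values of $t$ become dense in $[1,2]$ as $i\to\infty$.
\end{proof}

The loss here comes only from the fact that side lengths are halved instead of tuned. A smooth posterior looks linear on a small box, so one may hope for the same behavior in general. The difficulty lies near points where several partial derivatives vanish. There $\eta$ can vary through interactions that no single split detects, and the algorithm may stop too early or spend many leaves in the wrong direction. We show next that such regions are almost always small enough to be harmless.

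\section{Regularity of Almost Every Posterior}\label{sec:regular}

A \emph{possibly degenerate box} is one whose sides may have length zero. It is described by its center $z$ and its side lengths, which together range over a compact convex set. For smooth $F$, the average
$$
\overline F(A)=\int_{[-1/2,1/2]^d}F(z_1+\ell_1v_1,\dots,z_d+\ell_dv_d)\,dv
$$
is smooth in these parameters. Moreover $\partial\overline F/\partial\ell_i=O(\ell_i)$, because $v_i$ has mean zero.

Splits in direction $j$ see $\eta$ only through the \emph{marginal} $\eta_{A,j}(t)$. This is the quotient $\overline{\rho\eta}/\overline\rho$, evaluated on the box obtained from $A$ by replacing $I_j$ with $\{t\}$. Put
$$
J_{jk}(A)=\eta_{A,j}^{(k)}(z_j),\qquad \omega_j(A)=\osc_{I_j}\eta_{A,j},\qquad \omega(A)=\max_j\omega_j(A).
$$
Each $J_{jk}$ is a polynomial in averages divided by a power of $\overline\rho$. So for each fixed $k$ and all possibly degenerate boxes $A,A'$,
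\begin{equation}\label{eq:lip}
|J_{jk}(A)-J_{jk}(A')|\lesssim\sum_i\big(|z_i-z_i'|+|\ell_i^2-\ell_i'^2|\big).
\end{equation}
Comparing a slice of $A$ with one of its points gives in particular
\begin{equation}\label{eq:slope}
|\eta_{A,j}'(x_j)-\partial_j\eta(x)|\lesssim\sum_{i\neq j}\ell_i\qquad(x\in A).
\end{equation}

\begin{definition}\label{def:regular}
The pair $(\rho,\eta)$ is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] There is a $K$ such that $\sum_{k=1}^K|J_{jk}(A)|>0$ for every $j$ and every possibly degenerate box $A$.
\item[(R2)] For some $q>2$, the following function belongs to $L^q(Q)$:
$$
M(x)=\sup\Big\{\frac{\osc_A\eta}{\omega(A)}:\ A\text{ is a box with $x$ in its interior}\Big\}.
$$
\end{enumerate}
\end{definition}

\begin{remark}
A finite-order condition of the type (R1) was used by Klusowski \cite{Kl19} to show that optimal splits are balanced. The function $M\geq1$ measures how much of the variation of $\eta$ near $x$ can be hidden from single splits. It need not be bounded (see Section \ref{sec:remarks}). Integrability of a different maximal function plays a similar role in greedy vector quantization \cite{LP15}.
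\end{remark}

\begin{lemma}\label{lem:finitetype}
Assume (R1). For every box $A$, every $j$, and every $t\in I_j$,
\begin{equation}\label{eq:finitetype}
\ell_j^K\lesssim\sum_{k=1}^K\ell_j^k\,|\eta_{A,j}^{(k)}(t)|\lesssim\omega_j(A)\lesssim\ell_j.
\end{equation}
Furthermore, $\Delta(A)\asymp|A|\,\omega(A)^2$.
\end{lemma}

\begin{proof}
The first inequality follows from (R1) and compactness. The last holds because the marginals have uniformly bounded derivatives. By Taylor's theorem and the equivalence of norms on polynomials of degree at most $K$, the sum in (\ref{eq:finitetype}) is $O(\omega_j+\ell_j^{K+1})$. If $\ell_j$ is at most a small constant $\ell_0$, the first inequality lets us absorb the term $\ell_j^{K+1}$. If $\ell_j>\ell_0$, apply this to a subinterval of length $\ell_0$ containing $t$. This proves (\ref{eq:finitetype}).

For a split in direction $j$, the numbers $c_{A'}$ and $c_{A''}$ are averages of $\eta_{A,j}$, so (\ref{eq:gini}) gives
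\begin{equation}\label{eq:gainupper}
\Delta(A,s)\leq\min(\mu(A'),\mu(A''))\,\omega_j(A)^2.
\end{equation}
Conversely, $|\eta_{A,j}-c_A|\geq\omega_j/2$ somewhere in $I_j$, and $|\eta_{A,j}'|\lesssim\omega_j/\ell_j$ on $I_j$ by (\ref{eq:finitetype}). So $\eta_{A,j}-c_A$ has constant sign and size at least $\omega_j/4$ on a subinterval of length $\gtrsim\ell_j$. At one of its two endpoints, the integral in (\ref{eq:gini}) has size $\gtrsim|A|\omega_j$. Splitting there has gain $\gtrsim|A|\omega_j^2$.
\end{proof}

The next theorem says that regular posteriors are prevalent in the sense of Hunt, Sauer, and Yorke \cite{HSY92}. This is what we mean by ``almost every.''

\begin{theorem}\label{thm:generic}
Fix any smooth positive density $\rho$ and any $\eta_0\in C^\infty(Q)$, and let
$$
\eta_\theta(x)=\eta_0(x)+\sum_{j=1}^d\sum_{k=1}^{2d}\theta_{jk}x_j^k.
$$
For Lebesgue almost every $\theta\in\mathbb R^{2d^2}$, the pair $(\rho,\eta_\theta)$ satisfies (R1) with $K=2d$ and (R2) with $q=11/5$.
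\end{theorem}

\begin{proof}
Neither the two conditions nor (\ref{eq:finitetype}) involve the restriction $0<\eta<1$, so we ignore it.

\emph{Step 1: condition (R1).} Fix $j$ and all $\theta_{ik}$ with $i\neq j$. Then
$$
(J_{jk}(A))_{k\leq2d}=U(z_j)\,(\theta_{jk})_{k\leq 2d}+v(A),
$$
where $U$ is triangular with diagonal entries $k!$ and $v$ is smooth. These depend on only $2d-1$ parameters of $A$, since $\ell_j$ plays no role. The vectors $(\theta_{jk})_k$ for which (R1) fails in direction $j$ form the image of the Lipschitz map $-U^{-1}v$, which is a null set in $\mathbb R^{2d}$. By Fubini's theorem, (R1) holds for almost every $\theta$.

By compactness, the set of such $\theta$ is open. It therefore suffices to prove (R2) for almost every $\theta$ in a closed ball $\Theta$ contained in this set. The constants in (\ref{eq:lip}), (\ref{eq:slope}) and (\ref{eq:finitetype}) are uniform on $\Theta$. If $d=1$ then $M=1$, so let $d\geq2$.

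\emph{Step 2: sorting the boxes.} There are $d!$ orderings of the sides, and we treat boxes with $\ell_1\geq\dots\geq\ell_d$. By (\ref{eq:slope}), the oscillation of $\eta_\theta$ on a segment in $A$ parallel to the $j$th axis is at most $\omega_j+O(\ell_j\sum_{i\neq j}\ell_i)$. Hence
$$
\osc_A\eta_\theta\lesssim\omega(A)+\ell_1\ell_2.
$$
Boxes with $\omega>\ell_1\ell_2$ thus contribute $O(1)$ to $M$. By (\ref{eq:finitetype}), so do boxes with $\ell_1$ above any fixed small constant.

For each remaining box, round $\omega(A)$ up to a power of two $\Omega$, and round $\max(\ell_j,\omega(A))$ up to a power of two $L_j$. Call $(\Omega,L_1,\dots,L_d)$ the \emph{type} of the box, and put
$$
L=L_1,\qquad R=LL_2/\Omega\geq1.
$$
A box of this type contributes $O(R)$ to $M$. Since $L^{2d}\lesssim\Omega\leq L_j\leq L$, there are $O(\ln^d(1/L))$ types with a given $L$. By (\ref{eq:finitetype}) and the boundedness of $J_{jk}$, a box of this type satisfies
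\begin{equation}\label{eq:constraints}
|J_{jk}(A)|\lesssim\min(1,\Omega/L_j^k)\qquad\text{for all } j\leq d,\ k\leq2d.
\end{equation}

\emph{Step 3: how often a type occurs.} Fix $x$ and a type. Let $\pi$ be the measure of the set of $\theta\in\Theta$ for which some box of this type contains $x$. In the coordinates $(z_j,\ell_j^2)_j$, the boxes containing $x$ with all $\ell_j\leq L_j$ lie in a product of intervals of lengths $L_j$ and $L_j^2$. So this family of boxes has an $(\Omega/L)$-net of size
$$
\lesssim\prod_j\prod_{k=1,2}\max(1,LL_j^k/\Omega).
$$
We have $\Omega/L\leq\min(1,\Omega/L_j^k)$ for all $j,k$. Hence by (\ref{eq:lip}), if some box of the family satisfies (\ref{eq:constraints}), then so does a box in the net, with a larger constant.

For a fixed box, the map $\theta\mapsto(J_{jk}(A))_{j,k}$ is affine. Its diagonal blocks are $U(z_j)$. Its other blocks vanish when $A$ is a point, and so are $O(L)$. As $L$ is small, its determinant is bounded away from zero. So (\ref{eq:constraints}) holds for a set of $\theta$ of measure $\lesssim\prod_{j,k}\min(1,\Omega/L_j^k)$. Multiplying by the size of the net gives $\pi\lesssim\prod_{j,k}\pi_{jk}$, where
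$$
\pi_{jk}=\begin{cases}\min\big(1,\max(L,\Omega/L_j^k)\big),&k=1,2,\\ \min(1,\Omega/L_j^k),&3\leq k\leq 2d.\end{cases}
$$
All these factors are at most $1$. Since $\Omega\leq LL_2\leq L^2$, we have $\pi_{11}=\pi_{21}=L$. Considering the cases $\Omega\geq L^3$ and $\Omega\leq L^3$ shows that $\pi_{12}\pi_{13}=\Omega/L^2$. These four factors give $\pi\lesssim\Omega\leq L^2/R$. Including $\pi_{14}$ and $\pi_{23}$ as well gives
$$
\pi\lesssim\Omega\cdot\frac{\Omega}{L^4}\cdot\frac{\Omega}{L_2^3}=\frac1{LR^3}.
$$
The geometric mean of the two bounds with weights $2/5$ and $3/5$ is $\pi\lesssim L^{1/5}R^{-11/5}$.

\emph{Step 4: summation.} Uniformly in $x$,
$$
\int_\Theta M_\theta(x)^{11/5}\,d\theta\lesssim1+\sum_{\text{types}}R^{11/5}\pi\lesssim1+\sum_{i\geq1}2^{-i/5}\,i^d<\infty.
$$
The function $M_\theta(x)$ is lower semicontinuous in $(x,\theta)$, hence measurable. Fubini's theorem now gives (R2) for almost every $\theta\in\Theta$.
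\end{proof}

\section{Comparison of Greedy and Optimal Trees}\label{sec:main}

From here through Section \ref{sec:sample}, the pair $(\rho,\eta)$ is regular. Put $\Pi=\prod_j|\partial_j\eta|$, and let $G$ be the set of interior points of $Q$ where $\Pi>0$. Applying (R1) to single points shows that the zeros of $\partial_j\eta$ are isolated on each line parallel to the $j$th axis. So $G$ is an open set of full measure. Define
$$
\kappa_g=\rho\cdot(k_g\circ\eta),\qquad \varphi_g=\kappa_g^{\frac d{d+2}}\,\Pi^{\frac2{d+2}},\qquad \Phi_g=\int_Q\varphi_g\,dx,\qquad Z_g=\frac d{12}\,\Phi_g^{1+2/d}.
$$
To cover trees grown from data, we allow small errors in the greedy choices.

\begin{definition}\label{def:greedy}
Fix $f$ and $g$, and let $\tau>0$ and $0\leq\eps\leq1/2$. A split $s$ of $A$ is \emph{$\eps$-optimal} if $\Delta_f(A,s)\geq(1-\eps)\Delta_f(A)$. A finite tree is \emph{$(\tau,\eps)$-greedy} if
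\begin{enumerate}
\item every split in the tree is $\eps$-optimal and has $\Delta_g\geq(1-\eps)\tau$;
\item every leaf lies in a node, possibly the leaf itself, that admits an $\eps$-optimal split with $\Delta_g\leq(1+\eps)\tau$.
\end{enumerate}
\end{definition}

For a node $A$, let $\omega_*(A)$ be the least value of $\omega$ on its proper ancestors, with $\omega_*(Q)=1$. Let $P_j$ be the last proper ancestor of $A$ that is split in direction $j$, if there is one.

\begin{lemma}\label{lem:path}
In a tree whose splits are all $\frac12$-optimal, every child has at least a constant fraction of its parent's volume, and every node $A$ satisfies
$$
\ell(P_j)^K\lesssim\omega(P_j)\lesssim\ell_j(A)\quad\text{whenever $P_j$ exists},\qquad |A|\gtrsim\omega_*(A)^d.
$$
\end{lemma}

\begin{proof}
Suppose $P$ is split in direction $j$, and let $P'$ be either child. Lemma \ref{lem:finitetype} and (\ref{eq:gainupper}) give $|P|\,\omega(P)^2\lesssim|P'|\,\omega_j(P)^2$. Hence $|P'|\gtrsim|P|$, and
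$$
\ell(P)^K\lesssim\omega(P)\lesssim\omega_j(P)\lesssim\ell_j(P)\lesssim\ell_j(P').
$$
Apply this to $P=P_j$. If $P_j$ does not exist then $\ell_j(A)=1$. In both cases $\ell_j(A)\gtrsim\omega_*(A)$.
\end{proof}

\begin{lemma}\label{lem:local}
For $x\in G$ and a box $A\ni x$, put $u_j(A)=|\partial_j\eta(x)|\,\ell_j(A)$. Let $s$ cut off a fraction $\alpha$ of $I_j$. As $\ell(A)\to0$, for every preimpurity function $h$,
\begin{gather*}
\omega_j(A)\sim u_j,\qquad \osc_A\eta\sim\sum_iu_i,\\
E_h(A)\sim\frac{\kappa_h(x)|A|}{12}\sum_iu_i^2,\qquad \Delta_h(A,s)\sim\frac{\kappa_h(x)|A|}4\,\alpha(1-\alpha)\,u_j^2.
\end{gather*}
These limits are uniform in $\alpha$, in the shape of $A$, and for $x$ in compact subsets of $G$. In particular, if $s$ is $o(1)$-optimal, then $\alpha\to1/2$, $u_j\sim\omega(A)$, and $\Delta_g(A,s)\sim\kappa_g(x)|A|\,\omega(A)^2/16$.
\end{lemma}

\begin{proof}
On $A$, the functions $\rho$ and $k_h\circ\eta$ are constant up to factors $1+O(\ell(A))$. Also $\eta$ differs from its tangent affine function at $x$ by $O(\ell(A)^2)=o(\max_iu_i)$. This gives the statements about $\osc_A\eta$ and $E_h$.

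By (\ref{eq:slope}), $\eta_{A,j}'\sim\partial_j\eta(x)$ uniformly on $I_j$, so $\omega_j\sim u_j$. Let $t'<t''$ be the $j$th coordinates of independent points drawn from $\mu$ conditioned on the two children. Then $\mathbb E(t''-t')\sim\ell_j/2$, and so
$$
c_{A''}-c_{A'}=\mathbb E\big(\eta_{A,j}(t'')-\eta_{A,j}(t')\big)\sim\partial_j\eta(x)\,\ell_j/2.
$$
Now use (\ref{eq:gini}).
\end{proof}

After rescaling, the leaves will be described by points of the polytope
$$
\cY=\{y\in[1,8]^d:\ y_i\leq4y_j\text{ for all }i,j\}.
$$
Their volumes will be proportional to $V(y)=(y_1\cdots y_d)^{1/(d+2)}$.

\begin{lemma}\label{lem:polytope}
For all $y\in\cY$ we have $\sum_jy_j+6\leq\sigma_dV(y)$.
\end{lemma}

\begin{proof}
With $t=\min(2,\min_jy_j)\in[1,2]$ we have $y/t\in[1,4]^d$, and $y$ is a convex combination of $y/t$ and $2y/t$. So $\cY$ lies in the convex hull of $\{1,4\}^d\cup\{2,8\}^d$. Since $V$ is concave, it suffices to check these points. The ratio $(\sum_jy_j+6)/V(y)$ equals $(d+3r+6)4^{-r/(d+2)}$ at a point of $\{1,4\}^d$ with $r$ fours. It has the same value at a point of $\{2,8\}^d$ with $r+1$ eights.
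\end{proof}

\begin{proposition}\label{prop:core}
Consider a sequence of $(\tau,\eps)$-greedy trees $\cT$ with $\tau\to0$ and $\eps\to0$. Let $N$ be the number of leaves and $\lambda=(2\tau)^{1/(d+2)}$. Then:
\begin{enumerate}
\item $\limsup N^{2/d}E_g(\cT)\leq C_dZ_g$.
\item Every limit point of $\lambda^dN/\Phi_g$ lies in $[8^{-d/(d+2)},1]$.
\item For every $h$, every limit point of
$$
\lambda^{-2}E_h(\cT)\Big/\Big(\frac d{12}\int_Q\frac{\kappa_h}{\kappa_g}\,\varphi_g\,dx\Big)
$$
lies in $[1,\frac{25}{16}8^{2/(d+2)}]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $A=A(x)$ be the leaf containing $x$, and let $P$ be its parent. We have
\begin{equation}\label{eq:integrals}
\lambda^dN=\int_Q\frac{\lambda^d}{|A(x)|}\,dx,\qquad\lambda^{-2}E_h(\cT)=\int_Q\frac{E_h(A(x))}{\lambda^2|A(x)|}\,dx.
\end{equation}

\emph{Step 1: both integrands are $O(M(x)^2)$.} Let $B\supseteq A$ be the node from part (2) of Definition \ref{def:greedy}. By Lemmas \ref{lem:finitetype} and \ref{lem:path},
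$$
\omega_*(B)^d\,\omega(B)^2\lesssim|B|\,\omega(B)^2\lesssim\lambda^{d+2}.
$$
So some node $B'\supseteq B$ has $\omega(B')\lesssim\lambda$. It follows that $\osc_A\eta\leq\osc_{B'}\eta\lesssim\lambda M(x)$, which bounds the second integrand. It also follows that $\ell(B)\leq\ell(B')\lesssim\lambda^{1/K}$.

If $\omega_*(A)\geq\lambda$, then $|A|\gtrsim\lambda^d$. Otherwise some node containing $P$ has $\omega<\lambda$, and therefore $\omega(P)\leq\osc_P\eta\leq\lambda M(x)$. Since $P$ was split, $|P|\,\omega(P)^2\gtrsim\lambda^{d+2}$. Hence $|A|\gtrsim|P|\gtrsim\lambda^d/M(x)^2$. This bounds the first integrand.

\emph{Step 2: the shape of a typical leaf.} Fix $x\in G$ and put
$$
y_j=\kappa_g(x)\,|A|\,u_j(A)^2/(2\tau).
$$
We have $\ell(A)\leq\ell(B)\to0$. So all the $P_j$ eventually exist, and $\ell(P_j)\to0$ by Lemma \ref{lem:path}. Thus Lemma \ref{lem:local} applies to $B$, $P$, and every $P_j$.

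Applied to $B$, it gives $\kappa_g(x)|B|\max_iu_i(B)^2\leq(16+o(1))\tau$, so $y_j\leq8+o(1)$. Applied to $P_j\supseteq P$, it gives
$$
u_j(A)\sim\tfrac12\max_iu_i(P_j)\geq\tfrac12\max_iu_i(P)\geq\tfrac12\max_iu_i(A),
$$
so $y_i\leq(4+o(1))y_j$. Applied to $P$, it gives $|A|\sim|P|/2$ and $\kappa_g(x)|P|\max_iu_i(P)^2\geq(16-o(1))\tau$. Together with the last display this yields $y_j\geq1-o(1)$. Hence the distance from $y$ to $\cY$ tends to zero.

By the definition of $y$ and Lemma \ref{lem:local}, the integrands in (\ref{eq:integrals}) satisfy
\begin{equation}\label{eq:integrands}
\frac{\lambda^d}{|A|}=\frac{\varphi_g(x)}{V(y)},\qquad\frac{E_h(A)}{\lambda^2|A|}\sim\frac{\kappa_h(x)}{\kappa_g(x)}\,\varphi_g(x)\,\frac{\sum_jy_j}{12\,V(y)}.
\end{equation}

\emph{Step 3: integration.} Since $M^2$ is integrable, Fatou's lemma applies to (\ref{eq:integrals}) in both directions. By (\ref{eq:integrands}) and Lemma \ref{lem:polytope},
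$$
12\lambda^{-2}E_g(\cT)+6\lambda^dN\leq\sigma_d\Phi_g+o(1).
$$
By the weighted arithmetic-geometric mean inequality, the left side is at least
$$
(d+2)\Big(\frac{12E_g(\cT)}d\Big)^{\frac d{d+2}}(3N)^{\frac2{d+2}}.
$$
Rearranging gives (1).

For $y\in\cY$, the geometric mean $\gamma$ of the $y_j$ lies in $[1,8]$, and $V(y)=\gamma^{d/(d+2)}$. The arithmetic mean lies in $[\gamma,\frac{25}{16}\gamma]$ by the Kantorovich inequality, since the $y_j$ are within a factor $4$ of each other. Inserting these bounds in (\ref{eq:integrands}) gives (2) and (3).
\end{proof}

Our main result now follows.

\begin{theorem}\label{thm:main}
Let $(\rho,\eta)$ be regular, and let $f,g$ be any preimpurity functions. Then
$$
Z_g\leq\liminf_{N\to\infty}N^{2/d}\OPT_g(N),\qquad\limsup_{N\to\infty}N^{2/d}E_g(\cT_N^{f,g})\leq C_dZ_g.
$$
Consequently,
$$
\limsup_{N\to\infty}\frac{E_g(\cT_N^{f,g})}{\OPT_g(N)}\leq C_d\leq\frac{343}{243}.
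$$
In no dimension does a constant smaller than $C_d$ work for all regular pairs, even when $f=g$ is the Gini impurity.
\end{theorem}

\begin{proof}
Let $\tau$ be the smallest priority of a split made in $\cT_N^{f,g}$. When that split was made, all current leaves had priority at most $\tau$, and every final leaf lies in one of them. So the tree is $(\tau,0)$-greedy. Also $0<\tau\leq E_g(Q)/(N-1)$. Proposition \ref{prop:core} gives the upper bound.

The lower bound is a standard high-resolution argument; compare \cite{CM09} and \cite[Chapter 1]{Mi10}. Consider partitions into at most $N$ boxes with $E_g\to0$. Fix a compact $G_0\subseteq G$ and $\eps>0$. By Lemma \ref{lem:local} and the arithmetic-geometric mean inequality, there is a $\delta>0$ such that each box meeting $G_0$ with $\ell(A)\leq\delta$ satisfies
$$
E_g(A)\geq(1-\eps)\frac d{12}\Big(\int_A\varphi_g\Big)^{1+2/d}.
$$
A box with $\ell(A)>\delta$ has $E_g(A)\geq\Delta_g(A)\gtrsim|A|\delta^{2K}$, so the total volume of such boxes tends to zero. By Jensen's inequality, the excess impurity of the partition is at least
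$$
(1-\eps)\frac d{12}N^{-2/d}\Big(\int_{G_0}\varphi_g-o(1)\Big)^{1+2/d}.
$$
Now let $\eps\to0$ and let $G_0$ increase to $G$.

Finally, the pair in Proposition \ref{prop:sharp} is regular, with $K=1$ and $M\leq d$.
\end{proof}

\begin{remark}
Stopping at every node whose priority is below a threshold $\tau$ also produces a $(\tau,0)$-greedy tree. So the same upper bound holds for the minimum impurity decrease rule as $\tau\to0$.
\end{remark}

\section{Effect of Asymmetry and Class Weighting on the Whole Tree}\label{sec:weighting}

We use two results of \cite{Zi19}. First, multiplying the weights of Class 1 by $w>0$ gives every split the same impurity as keeping the weights and replacing $g$ by the preimpurity function
$$
(T_wg)(p)=(1+(w-1)p)\,g\Big(\frac{wp}{1+(w-1)p}\Big).
$$
So all of our results cover class weighting. Second, say that $g_1$ \emph{splits more positively purely than} $g_2$ if, from any finite set of candidate splits, $g_1$ selects one whose higher child prevalence is at least that of the split selected by $g_2$, ties being broken toward higher prevalence. This holds if and only if $g_1''/g_2''$ is nondecreasing.

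The bounds in Theorem \ref{thm:main} do not involve $f$. Thus the criterion and weights used to \emph{choose splits} affect the asymptotic value of $E_g$ by a factor of at most $C_d$. The criterion used to \emph{rank leaves} can matter much more, and we now compute its effect.

Suppose a false positive costs $c$ and a false negative costs $1-c$. The Bayes rule predicts Class 1 where $\eta>c$. Give the leaves of $\cT$ their best labels, and let the \emph{regret} $R_c(\cT)$ be the integral of $|\eta-c|\,d\mu$ over the set where $\cT$ disagrees with the Bayes rule. This is the excess impurity for the function $\min((1-c)p,\,c(1-p))$, whose second derivative is minus the point mass at $c$. Hence we have the classical representation \cite{Sc89}
$$
E_h(\cT)=2\int_0^1k_h(c)\,R_c(\cT)\,dc.
$$
By concentrating $k_h$ on a window of costs, we can read off the average regret in that window.

\begin{definition}
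Let $\nu$ be the image under $\eta$ of the measure $\rho^{d/(d+2)}\Pi^{2/(d+2)}dx$. The \emph{regret profile} of $g$ is
$$
\Lambda_g(c)=\Big(\int k_g^{d/(d+2)}\,d\nu\Big)^{2/d}k_g(c)^{-2/(d+2)}.
$$
\end{definition}

\begin{theorem}\label{thm:profile}
Let $(\rho,\eta)$ be regular. For all $f,g,h$, every limit point of
$$
N^{2/d}E_h(\cT_N^{f,g})\Big/\Big(\frac d{12}\int k_h\Lambda_g\,d\nu\Big)
$$
lies between $8^{-2/(d+2)}$ and $\frac{25}{16}8^{2/(d+2)}$.
\end{theorem}

\begin{proof}
We have $N^{2/d}E_h=(\lambda^dN)^{2/d}\cdot\lambda^{-2}E_h$ and $\int k_h\Lambda_g\,d\nu=\Phi_g^{2/d}\int_Q\varphi_g\kappa_h/\kappa_g$. Apply parts (2) and (3) of Proposition \ref{prop:core}.
\end{proof}

\begin{corollary}\label{cor:crossing}
The function $g_1$ splits more positively purely than $g_2$ if and only if $\Lambda_{g_1}/\Lambda_{g_2}$ is nonincreasing. In that case there is a $c_0\in\eta(Q)$ with $\Lambda_{g_1}\geq\Lambda_{g_2}$ on $(0,c_0]$ and $\Lambda_{g_1}\leq\Lambda_{g_2}$ on $[c_0,1)$.
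\end{corollary}

\begin{proof}
The ratio is a positive multiple of $(g_1''/g_2'')^{-2/(d+2)}$, which gives the first statement. H\"older's inequality gives $\int k_{g_1}\Lambda_{g_1}d\nu\leq\int k_{g_1}\Lambda_{g_2}d\nu$, so the ratio is at most $1$ somewhere on the interval $\eta(Q)$. By symmetry it is also at least $1$ somewhere on $\eta(Q)$, and so it takes the value $1$ there.
\end{proof}

Up to the constants in Theorem \ref{thm:profile}, a preference for purity in Class 1 therefore buys accuracy when false positives are expensive, and pays for it when they are cheap. Class weighting multiplies the profile by a constant times $(1+(w-1)c)^{6/(d+2)}$ for the Gini impurity, and by a constant times $(1+(w-1)c)^{2/(d+2)}$ for the entropy. The effect of a fixed weight fades as $d$ grows, which agrees with the observations in \cite{DH00,El01}.

When only one cost matters, it is better to spend leaves only near the surface $\eta=c$, as dyadic trees chosen by global optimization do \cite{SN06}. The next theorem shows that the greedy tree already contains such a tree. Let $\cT_\infty^f$ be the infinite tree in which every node receives a split that is optimal for $f$. Let $R_c^f(N)$ be the least regret of a pruning of $\cT_\infty^f$ with at most $N$ leaves. Let $R_c^*(N)$ be the infimum of the regret over all partitions into at most $N$ boxes.

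\begin{theorem}\label{thm:prune}
Let $d\geq2$ and let $(\rho,\eta)$ be regular. For almost every $c\in\eta(Q)$, the quantity $R_c^*(N)$ has exact order $N^{-2/(d-1)}$, and for every $f$,
$$
\limsup_{N\to\infty}R_c^f(N)/R_c^*(N)\leq Cd^3,
$$
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Give $\Gamma=G\cap\{\eta=c\}$ the measure $d\varsigma$ equal to surface measure divided by $|\nabla\eta|$. Put
$$
\psi=\rho^{\frac{d-1}{d+1}}\,\Pi^{\frac2{d+1}},\qquad\Psi=\int_\Gamma\psi\,d\varsigma.
$$
By Sard's theorem and the coarea formula, $0<\varsigma(\Gamma)<\infty$ for almost every $c\in\eta(Q)$, and then $0<\Psi<\infty$. Let $\chi_i\geq0$ be continuous functions with compact support in $G$ that increase to $1$ on $G$. For $\lambda>0$ put $t(x)=|\eta(x)-c|/\lambda$. For each kernel $F$ used below, the coarea formula and dominated convergence give
\begin{equation}\label{eq:coarea}
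\lim_{\lambda\to0}\frac1\lambda\int_Q\chi_i\,F(x,t(x))\,dx=2\int_\Gamma\chi_i\int_0^\infty F(x,t)\,dt\,d\varsigma.
\end{equation}

\emph{Step 1: the part missed by $\chi_i$.} For $k\geq0$, let $\nu_{ik}$ be the image under $\eta$ of $(1-\chi_i)\mathbf 1\{2^k\leq M<2^{k+1}\}\,dx$. Let $\nu_{ik}^*$ be its Hardy--Littlewood maximal function. The integral of an even decreasing kernel against a measure is at most the $L^1$ norm of the kernel times the maximal function. So for all $\lambda$,
\begin{equation}\label{eq:bad}
\frac1\lambda\int_Q(1-\chi_i)\frac{M}{\max(1,t/M)^2}\,dx\lesssim H_i(c):=\sum_k4^k\nu_{ik}^*(c).
\end{equation}
Apply the weak type $(1,1)$ inequality to the $k$th term at height proportional to $\eps2^{-(q-2)k}$, and sum over $k$. This gives
$$
|\{c:H_i(c)>\eps\}|\lesssim\eps^{-1}\int_Q(1-\chi_i)M^q\,dx\longrightarrow0.
$$
Since $H_i$ decreases in $i$, we have $H_i(c)\to0$ for almost every $c$. Fix such a $c$, with $0<\varsigma(\Gamma)<\infty$.

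\emph{Step 2: upper bound.} Fix $\gamma>0$, on which the constants in $\lesssim$ may now depend, and let $b=(\Pi/\rho+\gamma)^{1/(d+1)}$. Cut each branch of $\cT_\infty^f$ at the first node $A$ with $c\notin\eta(A)$ or $\omega(A)\leq\lambda\min_Ab$. By Lemma \ref{lem:path} the resulting tree $\cT$ is finite. Let $N_\lambda$ be its number of leaves, and let $A$ be the leaf containing $x$.

If $\cT$ disagrees with the Bayes rule at $x$, then $c\in\eta(A)$. So $\lambda t\leq\osc_A\eta$ and $\omega(A)\leq\lambda b$, which give $t\leq Mb$. Also $\ell(A)\lesssim\lambda^{1/K}$, so for small $\lambda$ Lemma \ref{lem:local} gives $t\leq2db$ on the support of $\chi_i$. Use (\ref{eq:coarea}) with $F=\rho\,t\,\mathbf 1\{t\leq2db\}$, use (\ref{eq:bad}) for the rest, and let $i\to\infty$. We obtain
$$
\limsup_{\lambda\to0}\lambda^{-2}R_c(\cT)\leq4d^2\int_\Gamma\rho b^2\,d\varsigma.
$$

Next we bound $N_\lambda=\int_Q|A(x)|^{-1}dx$. Every proper ancestor $B$ of $A$ has $\osc_B\eta\geq\lambda t$ and $\omega(B)>\lambda\min_Bb$. By Lemma \ref{lem:path},
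$$
\lambda^d/|A|\lesssim\max(1,t/M)^{-d}\leq M\max(1,t/M)^{-2}.
$$
Suppose $x$ is in the support of $\chi_i$ and $\ell(A)\leq\delta$, where $\delta$ is small enough in terms of $i$. Lemmas \ref{lem:path} and \ref{lem:local} give $u_j(A)\geq\frac13\omega(P_j)\geq\frac16\lambda\max(b,t/d)$, so
$$
\lambda^d/|A|\leq6^d\,\Pi\,\max(b,t/d)^{-d}.
$$
Leaves with $\ell(A)>\delta$ have $|A|\gtrsim\delta^{Kd}$, so their number stays bounded as $\lambda\to0$. Since $\int_0^\infty\max(b,t/d)^{-d}dt\leq2db^{1-d}$ and $\Pi b^{1-d}\leq\psi$, we get from (\ref{eq:coarea}) and (\ref{eq:bad})
$$
\limsup_{\lambda\to0}\lambda^{d-1}N_\lambda\leq4d\,6^d\,\Psi.
$$
Given a large $N$, choose $\lambda^{d-1}=5d\,6^d\Psi/N$, so that $N_\lambda\leq N$. As $\gamma\to0$ we have $\rho b^2\to\psi$ uniformly. Therefore
\begin{equation}\label{eq:pruneupper}
\limsup_NN^{\frac2{d-1}}R_c^f(N)\leq4d^2(5d\,6^d)^{\frac2{d-1}}\Psi^{\frac{d+1}{d-1}}.
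\end{equation}

\emph{Step 3: lower bound.} Now let $b=(\Pi/\rho)^{1/(d+1)}$. Fix $i$ with $\Psi_i:=\int_\Gamma\chi_i\psi\,d\varsigma>0$. Give the slab $\Sigma=\{x:\chi_i>0,\ t\leq b\}$ the weight $\lambda\chi_ib\,d\mu$. By (\ref{eq:coarea}), its total weight is $(2+o(1))\lambda^2\Psi_i$. With $e_j$ the $j$th unit vector, consider the maps
$$
S_j^\pm(x)=x\pm\frac{3\lambda b(x)}{\partial_j\eta(x)}\,e_j.
$$
For small $\lambda$ they are injective on $\Sigma$, have Jacobian $1+o(1)$, and satisfy $\pm(\eta(S_j^\pm x)-c)\geq(2-o(1))\lambda b(x)$.

Take any labeled partition into at most $N$ boxes. For $x\in\Sigma$, use the sign $+$ if its box is labeled Class 0, and the sign $-$ otherwise. If $S_j^\pm x$ lies in the same box as $x$, then the partition disagrees with the Bayes rule at $S_j^\pm x$. By a change of variables, for each $j$ and each sign these points $x$ have weight at most $R_c$.

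Every other $x\in\Sigma$ is within $3\lambda b/|\partial_j\eta|$ of an endpoint of $I_j$ for every $j$, and so is close to one of the $2^d$ vertices of its box. The points close to a given vertex have weight at most
$$
(1+o(1))\,\lambda\rho b\,(3\lambda b)^d/\Pi=(1+o(1))\,3^d\lambda^{d+1}.
$$
Hence
$$
(2-o(1))\lambda^2\Psi_i\leq2dR_c+(1+o(1))\,6^d\lambda^{d+1}N.
$$
Choose $\lambda^{d-1}=\Psi_i/(6^dN)$, and let $N\to\infty$ and then $i\to\infty$. This gives
$$
\liminf_NN^{\frac2{d-1}}R_c^*(N)\geq\frac1{2d}\,6^{-\frac{2d}{d-1}}\,\Psi^{\frac{d+1}{d-1}}.
$$
Comparing with (\ref{eq:pruneupper}) completes the proof, because $(5d\,36^d)^{2/(d-1)}$ is bounded for $d\geq2$.
\end{proof}

\section{Trees Grown from a Finite Sample}\label{sec:sample}

Suppose we observe $n\geq2$ independent copies of $(X,X',Y)$. Here $X'\in\mathbb R^m$, with $m\geq0$, consists of \emph{noise features} independent of $(X,Y)$. The algorithm is not told which features these are. Let $\widehat\cT_N^{f,g}$ be the greedy tree grown on all $d+m$ features using the empirical gains $\widehat\Delta_f,\widehat\Delta_g$. A split with an empty child has empirical gain zero. Let $\widehat\eta_N$ equal the empirical prevalence $\widehat c_A$ on each leaf $A$, computed from the same sample. Put
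$$
\xi=\ln(n(m+1))/n.
$$

\begin{theorem}\label{thm:sample}
Let $(\rho,\eta)$ be regular, let $f,g$ be preimpurity functions, and let $\delta>0$. There are $N_0,\eps_0>0$, independent of $n$, $m$ and the law of $X'$, such that the following holds with probability at least $1-n^{-2}$. For all $N$ with $N_0\leq N\leq\eps_0\xi^{-d/(d+2)}$, the tree $\widehat\cT_N^{f,g}$ uses no noise feature, and
$$
\int_QD_g(\eta,\widehat\eta_N)\,d\mu\leq(C_d+\delta)\OPT_g(N).
$$
In particular, for small $\xi$ the largest such $N$ gives excess risk $O(\xi^{2/(d+2)})$.
\end{theorem}

\begin{proof}
\emph{Step 1: concentration.} Estimates of this kind for the Gini gain appear in \cite{MW23,XCT26}. We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL05}: if a class of events has at most $S$ traces on any $2n$ points, then with probability at least $1-\beta$, the true and empirical probabilities of all its events satisfy
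$$
|P_n-P|\leq2\sqrt{\max(P,P_n)\ln(8S/\beta)/n}.
$$
Take the events that restrict $X$ to a box, at most one noise feature to a half-line, and possibly $Y$ to the value $1$. Then $S\lesssim(m+1)n^{2d+1}$. So with probability at least $1-n^{-2}$, all these events satisfy
\begin{equation}\label{eq:vc}
|P_n-P|\lesssim\sqrt{\xi P}+\xi.
\end{equation}
The rest of the proof is deterministic given (\ref{eq:vc}). We claim that for all small $\eps$, all boxes $A\subseteq Q$, and all splits $s$ on any feature,
\begin{equation}\label{eq:gainconc}
|\widehat\Delta_f(A,s)-\Delta_f(A,s)|\lesssim\eps\,\Delta_f(A,s)+\xi/\eps^2,
\end{equation}
and likewise for $g$.

If $\mu(A)\leq\xi/\eps^2$, both gains are $O(\xi/\eps^2)$ because $f$ is bounded. Otherwise $|\widehat c_A-c_A|\lesssim\sqrt{\xi/\mu(A)}\leq\eps$, so $\widehat c_A$ lies in a fixed compact interval $I\subseteq(0,1)$ whose interior contains $\eta(Q)$. We compare the terms of (\ref{eq:gain}) one child at a time. A child of probability $W\leq\xi/\eps^2$ contributes $O(\xi/\eps^2)$ to both gains, since $D_f$ is bounded on $[0,1]\times I$. A child of larger probability $W$ has empirical mass $(1+O(\eps))W$, and its prevalence is estimated within $O(\sqrt{\xi/W})$. By (\ref{eq:bregman}), $\sqrt{D_f}$ is Lipschitz on $I^2$, so estimating the prevalences changes $\sqrt{WD_f}$ by $O(\sqrt\xi)$. Squaring proves (\ref{eq:gainconc}).

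\emph{Step 2: reduction to Proposition \ref{prop:core}.} If no $N_0,\eps_0$ worked, there would be a sequence of counterexamples satisfying (\ref{eq:vc}) with $N\to\infty$ and $\xi=o(N^{-1-2/d})$. Consider such a sequence. Define $\tau_0$ by $(2\tau_0)^{d/(d+2)}=\Phi_g/(16N)$, and put $\eps=(\xi/\tau_0)^{1/3}\to0$. The right side of (\ref{eq:gainconc}) becomes $\eps(\Delta_f(A,s)+\tau_0)$.

At a box with $\Delta(A)\geq\sqrt\eps\,\tau_0$, the empirically best split is therefore $o(1)$-optimal. It is not on a noise feature, since those splits have true gain zero. At any other box, all true and empirical gains are $o(\tau_0)$.

Now let $\tau\geq\tau_0$. Suppose that at some stage every split made so far had empirical priority at least $\tau$, and every leaf lies in a node of empirical priority at most $\tau$. By the preceding paragraph and induction from the root, the tree at that stage uses no noise feature and is $(\tau,o(1))$-greedy.

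Suppose that, along a subsequence, all priorities fall below $\tau_0$ before there are $N$ leaves. At the first such stage the tree is $(\tau_0,o(1))$-greedy. By Proposition \ref{prop:core}(2) it has at least $(2-o(1))N$ leaves, a contradiction. So the smallest priority $\tau$ used in $\widehat\cT_N^{f,g}$ is eventually at least $\tau_0$. Also $\tau=O(1/N)$, since $g$ is bounded. As in the proof of Theorem \ref{thm:main}, every leaf lies in a node of priority at most $\tau$. Hence $\widehat\cT_N^{f,g}$ uses no noise feature and is $(\tau,o(1))$-greedy, and
$$
E_g(\widehat\cT_N^{f,g})\leq(C_d+o(1))\OPT_g(N).
$$

Finally, by (\ref{eq:gainupper}) every leaf has $\mu(A)\gtrsim\tau_0$, and $\xi=o(\tau_0)$. So $\mu(A)D_g(c_A,\widehat c_A)\lesssim\xi$, and
$$
\int_QD_g(\eta,\widehat\eta_N)\,d\mu-E_g(\widehat\cT_N^{f,g})=\sum_A\mu(A)D_g(c_A,\widehat c_A)\lesssim N\xi=o(N^{-2/d}).
$$
This contradicts the choice of the sequence.
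\end{proof}

\section{Some Remarks on the Hypotheses}\label{sec:remarks}

The words ``almost every'' cannot be removed. Write $v_j=x_j-\frac12$ and let $\rho=1$. Take $d=3$ and $\eta=\frac12+\frac14(v_1v_2+v_3)$, a smooth version of the familiar checkerboard obstruction \cite[Chapter 20]{DGL96}. On every box $[0,1]^2\times I_3$, the marginals in the first two directions are constant and the third is not. So every impurity function splits only in the third direction, and the excess impurity does not tend to zero. By Theorem \ref{thm:generic}, almost every small perturbation of this posterior restores the bound $C_3$.

Nor could we have argued by showing that SID is generic. In our notation SID says that $\Delta(A)\gtrsim E(A)$ for all boxes, and for $d\geq4$ it fails on an open set of posteriors. Let $\rho=1$ and
$$
\eta=\tfrac12+\tfrac1{10}(v_1v_2+v_3v_1^2+v_4v_2^2).
$$
As a function of $(v_1,\dots,v_4)$, the map $(\partial_1\eta,\partial_2\eta,\partial_1^2\eta,\partial_2^2\eta)$ has a nondegenerate zero at the origin. So every smooth posterior that is close to $\eta$ in $C^3$ has such a zero nearby, at which $\partial_1\partial_2\eta\neq0$. Center a box there with sides $(\ell,\ell,\ell^3,\dots,\ell^3)$. By (\ref{eq:lip}) it has $\omega(A)=O(\ell^3)$, so $\Delta(A)\lesssim|A|\ell^6$, whereas $E(A)\asymp|A|\ell^4$. In particular $M$ is unbounded. This is the reason that Definition \ref{def:regular} asks only for integrability.

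Lastly, our results are asymptotic, with $d$ and the distribution held fixed. The constants $C_d$ are universal, but the number of leaves needed to approach them depends on $(\rho,\eta)$, and it can be large near an exceptional posterior. We make no claim about small trees, and Theorems \ref{thm:profile} and \ref{thm:prune} are stated only for trees grown from the true distribution.

\end{document}
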